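# Decision tree heuristics can fail on almost all decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The known lower bounds for greedy decision tree heuristics such as ID3 and CART use targets that are designed to mislead them. Blanc, Lange, Qiao, and Tan (RANDOM 2021) gave such a construction in the smoothed setting, and asked whether the heuristics nevertheless succeed on broad and natural classes of targets.

We show that when the features are sparse, the heuristics can fail on a *random* target. We give a balanced product distribution with only two distinct biases, both constants, under which almost every depth-$k$ decision tree forces the heuristics to depth $2^{\Omega(k)}$ and size $2^{2^{\Omega(k)}}$ before they do noticeably better than random guessing.

The distribution can be random as well. If the biases are drawn independently and uniformly from $[0,q]$ for a small constant $q$, then almost every depth-$k$ tree forces depth $\exp(k^{\Omega(1)})$.

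## 1 Introduction

ID3 [Qui86] and CART [BFOS84] grow a decision tree from the root down. At each node they query the feature that most reduces the impurity of the labels, and then recurse on the two outcomes. Impurity is measured by a concave function $\mathscr G$, which is the binary entropy for ID3 and $4t(1-t)$ for CART.

These heuristics do well in practice and badly in the worst case. A common explanation is that the hard instances are exceptional. This paper tests that explanation on the following question.

> *Take a product distribution, and draw a depth-$k$ decision tree at random. Do the greedy heuristics find an accurate hypothesis of depth $O(k)$, or at least of depth $\mathrm{poly}(k)$?*  $(\diamondsuit)$

### 1.1 Background and prior work

**Worst-case targets.** Under the uniform distribution, the parity of two features gives every feature zero gain, so the heuristics have nothing to guide them [KM96]. This example is fragile. Brutzkus, Daniely, and Malach [BDM20] studied the smoothed model of [KT08, KST09], in which each bias is perturbed at random, and proved that there the heuristics learn every $k$-junta at depth $k$. They conjectured that the heuristics also learn depth-$k$ trees.

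Blanc, Lange, Qiao, and Tan [BLQT21] refuted the conjecture. Their target is an addressing function whose address is computed by a linear code, and it forces depth $2^{\Omega(k)}$ under every balanced product distribution. They observed that real data need not resemble this target, and asked whether a guarantee might hold for broad and natural classes.

**Random targets.** The standard model of a typical tree is the random tree of Jackson and Servedio [JS05]. They gave a specially designed algorithm that learns random logarithmic-depth trees under the uniform distribution in polynomial time. To our knowledge, no superlinear lower bound on the depth of greedy trees was known for random targets under any product distribution.

### 1.2 This work: Lower bounds for random targets

Call $p_i=\Pr[x_i=1]$ the *frequency* of feature $i$. A product distribution is *$\delta$-balanced* if all frequencies lie in $[\delta,1-\delta]$. Our first result shows that the exponential blow-up of [BLQT21] does not need a designed target.

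**Theorem 1 (Almost all trees are hard; informal).** *There are constants $0<\delta<q<1/2$ with the following property. Let a $\delta$ fraction of the features have frequency $\delta$, and let the rest have frequency $q$. For almost every depth-$k$ decision tree, the greedy tree has error $\frac12-o(1)$ unless it has depth $2^{\Omega(k)}$ and size $2^{2^{\Omega(k)}}$.*

With $n=5^k$ features, the target has fewer than $\sqrt n$ leaves and the greedy tree needs $\exp(n^{\Omega(1)})$ leaves. The depth bound is optimal up to the constant in the exponent, since the target has fewer than $2^k$ relevant features.

Our second result makes the distribution random too. Drawing each frequency uniformly from $[\delta,q]$ is the smoothed model with a common center and a constant perturbation radius.

**Theorem 2 (Almost all trees are hard in the smoothed setting; informal).** *Let $q$ be a small constant, let $\delta\ge0$ be sufficiently small, and draw the frequencies independently and uniformly from $[\delta,q]$. For almost every depth-$k$ decision tree, the greedy tree has error $\frac12-o(1)$ unless it has depth*
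$$k\cdot\exp\big(\min\{k,1/\delta\}^{\Omega(1)}\big).$$
*In particular, frequencies that are uniform in $[0,q]$ force depth $\exp(k^{\Omega(1)})$.*

So the answer to $(\diamondsuit)$ can be negative even when no adversary chooses the target or the individual frequencies. For juntas, by contrast, depth $k$ suffices in the smoothed model however small $\delta>0$ is.

Both theorems cover entropy, Gini impurity, and the function $2\sqrt{t(1-t)}$ of [KM96], with arbitrary tie-breaking, stopping, and pruning. They have the following limitations.

- The features must be sparse. We do not optimize constants, and the value of $q$ that the proof gives is extremely small.
- Theorem 1 uses the fact that the rare features have exactly equal frequencies. Theorem 2 is superpolynomial in $k$ only when $\delta$ is zero or tends to zero.
- As in [BLQT21], gains are computed exactly. We do not treat the gain-ratio normalization of C4.5.

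### 1.3 Related work

Guarantees for the greedy heuristics are known for read-once DNF formulas and halfspaces [FP04] and for monotone targets [BLT20a, BLT20b]. For arbitrary targets, guarantees are known for other splitting criteria, based on influences or higher-order correlations [BLT20a, BGLT20, SGBH26]. Tan, Klusowski, and Balasubramanian [TKB24] characterize the sparse regression functions with generic coefficients that CART learns under the uniform distribution. Angluin, Eisenstat, Kontorovich, and Reyzin [AEKR10] prove statistical query lower bounds for random trees when the input distribution may be arbitrary.

Our proof shares with [BLQT21] the idea that the heuristics query variables in the wrong order, although the cause here is different. The restarts in our analysis resemble those of the Random-Facet pivoting rule [Kal92, MSW96]. The "two out of three" induction in Section 5 is a standard renormalization device. We use no results from these works.

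## 2 Preliminaries

Labels take values in $\{-1,1\}$.

**Definition 1 (Impurity functions).** An impurity function is a function $\mathscr G:[0,1]\to[0,1]$ that is three times continuously differentiable with $\mathscr G''<0$ on $(0,1)$, and satisfies $|\mathscr G(a)-\mathscr G(b)|=O(\sqrt{|a-b|})$. We write $\Gamma(m)=\mathscr G(\frac{1+m}2)$.

The three functions named in the introduction satisfy this definition.

**Definition 2 (Greedy trees).** At a node of a hypothesis tree, the *gain* of $x_i$ is $\Gamma(\mathbb E f)-\mathbb E\,\Gamma(\mathbb E[f\mid x_i])$, with all expectations conditioned on reaching the node. The tree is *greedy* if every internal node queries a feature of maximum gain among those not yet queried. Its leaves may occur anywhere and carry any labels.

**Definition 3 (Random trees).** A sample from $\mathcal T_{k,n}$ is a complete binary tree of depth $k$. Each internal node queries an independent uniform feature from $[n]$, and each leaf has an independent uniform label.

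We always assume $n\ge5^k$. Then, except with probability $(4/5)^k$, no feature appears twice and the target is read-once.

**States.** Fix a read-once target. Each internal node $v$ has its own bit $x_v$, with frequency $p_v\in(0,\frac12]$, and has children $v0$ and $v1$. Its height is $h(v)$. The nodes *below* $u$ include $u$ itself.

Fix an input $x$. A *state* is a set of queried internal nodes. The edges from an unqueried node $v$ to $v0$ and $v1$ have weights $1-p_v$ and $p_v$. If $v$ is queried, the edge selected by $x_v$ has weight $1$ and the other has weight $0$. Let $\mu_u(w)$ be the product of the weights on the path from $u$ to $w$. Let $m(u)$ be the $\mu_u$-weighted mean of the labels below $u$.

For an unqueried internal node $w$ below $u$, define its *jump* and its *score* by
$$J_u(w)=\mu_u(w)\big(m(w1)-m(w)\big),\qquad s_u(w)=\theta(p_w)\,|J_u(w)|,\qquad\text{where }\theta(p)=\sqrt{\tfrac p{1-p}} .$$
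The jump is the change in $m(u)$ on learning that $x_w=1$. For Gini impurity, the gain of $w$ is the square of its score relative to the root.

Let $M(u)$ be the largest score below $u$, or $0$ if there is none. We write $m_0(u)$ and $M_0(u)$ for the values in the empty state. For $v$ below $u$, and in the last two inequalities for unqueried $v$, we have
$$\mu_u(v)M(v)\le M(u),\qquad |m(v1)-m(v0)|\le \frac{2M(v)}{\sqrt{p_v}},\qquad |m(v)-m(v0)|\le M(v). \tag{1}$$
The last two follow from $s_v(v)=\sqrt{p_v(1-p_v)}\,|m(v1)-m(v0)|$.

The *spine* of $u$ is the downward path from $u$ that follows $x_v$ at queried nodes and takes the $0$-edge at unqueried nodes.

**Greedy steps.** The next lemma contains everything we need about $\mathscr G$. Given a constant $\kappa\ge1$, say that $(p',J')$ *dominates* $(p,J)$ if
$$p'\ge p,\qquad JJ'\ge0,\qquad |J'|>\Big(1-\frac{(1-p/p')^2}{\kappa}\Big)|J| .$$
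Domination is preserved if $p$ is decreased, or if both jumps are multiplied by the same positive number.

**Lemma 1.** *There is $\kappa=\kappa(\mathscr G)$ with the following property. Let $u$ be the root, suppose $|m(u)|\le\frac12$, and let $v$ have maximum gain. Then for every unqueried $w$:*

- **(G1)** $s_u(w)\le s_u(v)\cdot\min\{\kappa,\ 1+\kappa|J_u(v)|+\kappa|J_u(w)|\}$;
- **(G2)** $(p_w,J_u(w))$ *does not dominate* $(p_v,J_u(v))$.

*Proof.* Put $m=m(u)$ and $B(z)=\Gamma(m)+\Gamma'(m)z-\Gamma(m+z)$. With $\omega=p/(1-p)$, a node with frequency $p$ and jump $J$ has gain
$$g(p,J)=pB(J)+(1-p)B(-\omega J).$$
The function $B$ is strictly convex, and $B(0)=B'(0)=0$. Uniformly over $|m|\le\frac12$, $|m+z|\le1$, and $t\in[0,1]$, it satisfies
$$B(z)=\Theta(z^2),\qquad B(z)=\tfrac12|\Gamma''(m)|\,z^2\,(1+O(|z|)),\qquad B((1-t)z)\ge(1-C\sqrt t)B(z).$$
For $|z|\le\frac14$ these follow from Taylor's theorem. For $|z|>\frac14$ they follow from $B(z)=\Theta(1)$ and the Hölder condition.

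The squared score equals $pJ^2+(1-p)\omega^2J^2$, so the first two estimates give (G1).

For (G2), note that $g(p,J)/p=B(J)+B(-\omega J)/\omega$ is nondecreasing in $p$ by convexity. Also, $g$ is strictly increasing in $|J|$ for each sign of $J$. Suppose that $(p',J')$ dominates $(p,J)$, and put $t=(1-p/p')^2/\kappa$. If $\kappa\ge C^2$, then
$$g(p',J')\ge\frac{p'}p\,g(p,J')>\frac{p'}p\,g(p,(1-t)J)\ge\frac{p'}p(1-C\sqrt t)\,g(p,J)\ge g(p,J).\qquad\square$$

**Definition 4 (Runs).** A *run in $u$* is a sequence of queries below $u$, starting from the empty state. Each queried node $v$ must have $\mu_u(v)>0$ and must satisfy (G1) and (G2) for all unqueried $w$ below $u$.

Runs restrict to subtrees. If $u'$ is below $u$, the queries of a run in $u$ that fall below $u'$ form a run in $u'$, because passing from $u$ to $u'$ multiplies all jumps below $u'$ by the same factor, which is at least $1$. We use this throughout.

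Now follow $x$ down a greedy tree for as long as the conditional mean of the label is at most $\frac12$ in absolute value. Omit the queries to irrelevant features and to nodes of weight zero, which affect no node of positive weight. By Lemma 1, what remains is a run in the root.

## 3 Proof overview and formal statements of our results

To predict $f(x)$, a hypothesis has to find the nodes on the true path of $x$ at which $x_v=1$. Suppose that such a node $v$ has a very small frequency. Until $v$ is queried, nearly all of its weight sits on the subtree $v0$, which is irrelevant to $f(x)$. The score of $v$ carries the small factor $\theta(p_v)$, so $v$ is queried only after every score below $v0$ has become small.

Section 4 shows that in a random tree with sparse features, all scores can be small only when the mean is far larger than its initial size. That mean then comes from deep along the spine. Every unqueried node near the top of the spine has nearly the same jump, because learning that it equals $1$ would discard the same deep subtree.

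The heuristic therefore orders these nodes by frequency. Among equal frequencies it orders them by a correction term whose size grows with depth. In either case, many lower nodes are queried before $v$. Each time one of them equals $1$, the work done below it is lost and the heuristic starts again in a new subtree.

Section 5 shows that at least two of these restarts are expensive, for the same reason that $v$ is. The cost therefore doubles over a bounded number of levels. With equal frequencies the doubling repeats $\Omega(k)$ times. With smoothed frequencies, each doubling uses up part of the available range of frequencies.

**Theorem 3 (Formal version of Theorem 1).** *For every impurity function there are constants $0<\delta<q<\frac12$ and $\gamma>0$ such that the following holds for all large $k$ and all $n\ge5^k$. Let $\mathcal D$ be the product distribution in which $\lceil\delta n\rceil$ features have frequency $\delta$ and the rest have frequency $q$. With probability at least $1-2^{-\gamma k}$ over $f\sim\mathcal T_{k,n}$, every greedy tree that has depth at most $2^{\gamma k}$, or has at most $2^{2^{\gamma k}}$ leaves, has error at least $\frac12-2^{-\gamma k}$ under $\mathcal D$.*

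**Theorem 4 (Formal version of Theorem 2).** *For every impurity function and every sufficiently small $q>0$, there is $N_0$ such that the following holds. Let $\delta\ge0$ and $n\ge5^k$, and suppose that*
$$N:=\big\lfloor\min\{k^{1/30},\delta^{-1/12}\}\big\rfloor\ge N_0 .$$
*Draw the frequencies independently and uniformly from $[\delta,q]$, and draw $f\sim\mathcal T_{k,n}$. With probability at least $1-\exp(-k^{1/10})$, every greedy tree of depth at most $k\,2^{N/2}$ has error at least $\frac12-\exp(-k^{1/10})$.*

**Common setup.** We prove the two theorems together. Fix $\varepsilon=10^{-5}$. Take $q$ sufficiently small in terms of $\kappa$, and then take an integer $N$ sufficiently large in terms of $\kappa$ and $q$. Set
$$\rho=N^{-12},\qquad D=N^{26},\qquad\text{and assume } k\ge N^{30}.$$
From now on, runs are required to have length at most $e^{qk/60}$.

At a cost of $(4/5)^k$ in probability, we may assume that the target is read-once and that the frequencies $p_v$ are i.i.d. Their law is one of the following.

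- **Two-point model** (Theorem 3, with $\delta=\rho$): $p=\rho$ with some probability in $[\rho,2\rho]$, and $p=q$ otherwise.
- **Smoothed model** (Theorem 4, where $\delta\le\rho$): $p$ is uniform in $[\delta,q]$.

Writing $Z=p(1-p)$, both laws satisfy
$$\mathbb E p\ge0.49q,\qquad \Pr[p<\varepsilon q]\le\varepsilon,\qquad \Pr[p\le t]\le \frac{2t}q\ \text{ for all }t\ge0,\qquad \operatorname{Var}Z\le\tfrac13\mathbb EZ^2. \tag{2}$$
Unless stated otherwise, probabilities are over the frequencies, the labels, and the input $x$. Each property that we define for a node depends only on its subtree, so disjoint subtrees behave independently.

## 4 Small Scores Force a Large Mean

### 4.1 The Initial Means and Scores

Let $\alpha=\mathbb E[p^2+(1-p)^2]=1-2\mathbb EZ$ and $\sigma(v)=\alpha^{h(v)/2}$. Then $\mathbb E\,m_0(v)^2=\sigma(v)^2$. Moving from a node to a child multiplies $\sigma$ by a factor in $[e^{q/3},e^{2q}]$. Define
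$$R(v)=\max\{|m_0(v)|,M_0(v)\}/\sigma(v).$$

**Lemma 2.** *Every node satisfies $\mathbb E R(v)^4\le45$ and $\Pr[|m_0(v)|\ge\sigma(v)/2]\ge\frac1{16}$.*

*Proof.* Put $\zeta=\mathbb EZ^2/\alpha^2$ and $\beta=\mathbb E[p^4+(1-p)^4]/\alpha^2$. Since $p^4+(1-p)^4=(1-2Z)^2-2Z^2$, condition (2) gives
$$\beta=1+(4\operatorname{Var}Z-2\mathbb EZ^2)/\alpha^2\le1-\tfrac23\zeta .$$
The normalized moment $a_h=\mathbb E\,m_0(v)^4/\sigma(v)^4$ at height $h$ satisfies $a_0=1$ and $a_{h+1}=\beta a_h+6\zeta$. Hence $a_h\le9$, and the Paley–Zygmund inequality gives the second claim.

In the empty state, $\mathbb E\,s_v(v)^4\le(2\cdot9+6)\zeta\sigma(v)^4$. The sum of $\mathbb E\,s_v(w)^4$ over the nodes $w$ at distance $j$ below $v$ is therefore at most $24\zeta\beta^j\sigma(v)^4$. Summing over $j$ gives $\mathbb E\,M_0(v)^4\le36\sigma(v)^4$. $\square$

We use the Littlewood–Offord inequality of Erdős [Erd45]: if $t$ real numbers have absolute value at least $a$, then their sum with independent uniform signs lies in any given interval of length $a$ with probability $O(t^{-1/2})$.

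**Lemma 3.** *If $h(v)\ge q^{-2}$, then $\Pr[|m_0(v)-z|\le q^{1/3}\sigma(v)]=O(q^{1/12})$ for every real $z$, with an absolute implied constant.*

*Proof.* Let $t=\lceil q^{-3/2}\rceil$ and $v_j=v0^j$, and let $\mu_j=\mu_v(v_j)$ in the empty state. Then
$$m_0(v)=\sum_{j<t}\mu_j\,p_{v_j}\,m_0(v_j1)+\mu_t\,m_0(v_t).$$
The sequence $\ln(\mu_j\sigma(v_j)/\sigma(v))$ is a random walk whose steps have size $O(q)$ and mean $O(q^2)$. By Kolmogorov's inequality, with probability $1-O(\sqrt q)$ we have $\mu_j\sigma(v_j)\ge\sigma(v)/2$ for all $j\le t$.

By Lemma 2, each $j$ independently has $p_{v_j}\ge\varepsilon q$ and $|m_0(v_j1)|\ge\sigma(v_j)/2$ with probability at least $\frac1{17}$. So with probability $1-O(\sqrt q)$, at least $t/20$ terms of the sum have absolute value at least $\varepsilon q\sigma(v)/4$.

Given the absolute values of all terms, their signs are independent and uniform. The interval in question is covered by $O(q^{-2/3})$ intervals of length $\varepsilon q\sigma(v)/4$, and each has probability $O(q^{3/4})$. $\square$

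### 4.2 Most of the Spine is Queried

Let $L=\lceil q^{-1/2}\rceil$. The *block* at $v$ consists of the nodes $v0^j$ with $0\le j<L$. A node $w$ of the block is *typical* if $p_w\ge\varepsilon q$ and $R(w1)\le1/\varepsilon$. The block is *good* if

- at most $3\varepsilon L$ of its nodes are atypical, and
- no interval of length $q^{1/3}\sigma(v)$ contains more than $\varepsilon L$ of the numbers $m_0(w1)$.

Put $h_0=2q^{-2}$. If $h(v)\ge h_0$, the block is good with probability $1-O(q^{1/12})$. For the first condition, apply Chebyshev's inequality, using that nodes are independently atypical with probability at most $2\varepsilon$. For the second, apply Lemma 3 and Markov's inequality to the number of pairs within distance $q^{1/3}\sigma(v)$.

**Lemma 4.** *Consider a state of a run in $v$. Suppose that the block at $v$ is good, that none of its queried nodes has value $1$, and that $M(v)\le q(|m(v)|+\sigma(v))$. Then at most $4\varepsilon L$ nodes of the block are unqueried.*

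*Proof.* Write $\sigma=\sigma(v)$, and let $U$ be the set of unqueried typical nodes. It suffices to show $|U|\le\varepsilon L$. Note that $\sigma(w1)\le2\sigma$ throughout the block.

If some query has been made below $w1$ with $w\in U$, go back to the state just before the first such query. That query has score at most $qM_0(w1)\le2q\sigma/\varepsilon$, so (G1) gives $M(v)\le2\kappa q\sigma/\varepsilon$. If there is no such query, keep the present state. In both cases we have a state in which every $w\in U$ is unqueried, $m(w1)=m_0(w1)$ for every $w\in U$, and
$$M(v)\le\lambda:=(2\kappa q/\varepsilon)(|m(v)|+\sigma).$$

Every node $w$ of the block has $\mu_v(w)\ge(1-q)^L\ge\frac12$, so $M(w)\le2\lambda$. By (1), each $w\in U$ satisfies
$$|m_0(w1)-m(v)|\le2L\lambda+4\lambda/\sqrt{\varepsilon q}=O(\kappa\sqrt q)\,(|m(v)|+\sigma).$$
If $U$ is nonempty, then $|m_0(w1)|\le2\sigma/\varepsilon$ forces $|m(v)|=O(\sigma)$. So the numbers $m_0(w1)$ for $w\in U$ lie in an interval of length $O(\kappa\sqrt q)\sigma<q^{1/3}\sigma$. Since the block is good, $|U|\le\varepsilon L$. $\square$

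We do not know in advance which path will be the spine, so we ask for good blocks on every possible one. A downward path is *consistent* if it takes a $1$-edge only at nodes with $x_v=1$. Every spine is consistent.

Cut a path from $u$ into segments of $L$ edges. A segment is *clean* if it has only $0$-edges and the block at its top is good. Call $u$ *well spread* if, for every consistent path from $u$ and every $i$ with $iL\le h(u)-h_0$, at most $\varepsilon i+\ln N$ of the first $i$ segments are not clean.

**Lemma 5 (Gap lemma).** *Let $u$ be well spread, with $h(u)\ge k/2$. In every state of a run in $u$,*
$$M(u)\le\frac{|m(u)|+\sigma(u)}N\quad\Longrightarrow\quad|m(u)|>N^{70}\sigma(u).$$

*Proof.* Write $\sigma=\sigma(u)$, $h=h(u)$, and $\lambda=(|m(u)|+\sigma)/N$. Suppose that $M(u)\le\lambda$ and $|m(u)|\le N^{70}\sigma$, so that $\lambda\le N^{70}\sigma$. Let $v_0,\dots,v_h$ be the spine, and let $\mu_j=\mu_u(v_j)$. By (1),
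$$M(v_j)\le\lambda/\mu_j,\qquad|m(v_j)-m(u)|\le j\lambda/\mu_j. \tag{3}$$
We claim that for all $j\le h$,
$$\mu_j\ge N^{-1/8}e^{-10\varepsilon qj}. \tag{4}$$

First we check that (4) at index $j$ implies $M(v_j)\le q(|m(v_j)|+\sigma(v_j))$. Let $j_0=300q^{-1}\ln N$.

- If $j\le j_0$, then $\mu_j\ge N^{-1/4}$. So (3) gives $M(v_j)\le N^{1/4}\lambda$ and $|m(v_j)|+\sigma(v_j)\ge N\lambda-j_0N^{1/4}\lambda\ge N\lambda/2$.
- If $j>j_0$, then $\mu_j\sigma(v_j)\ge N^{-1/8}e^{qj/4}\sigma\ge N^{74}\sigma\ge\lambda/q$. So $M(v_j)\le q\sigma(v_j)$.

Now suppose that (4) holds at all indices less than $j$. Then Lemma 4 applies to every clean segment of the spine that starts before $v_j$. Since $u$ is well spread, the number of unqueried nodes among $v_0,\dots,v_{j-1}$ is at most
$$5\varepsilon j+L\ln N+L+h_0 .$$
Each unqueried node multiplies the weight by at least $1-q\ge e^{-2q}$, and each queried node leaves it unchanged. Since $2qL\le4\sqrt q$ and $N$ is large, this proves (4) at $j$.

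The node $v_h$ is a leaf, so $|m(v_h)|=1$. Using (3), (4), $\sigma\le e^{-qh/3}$, and $h\ge N^{30}/2$, we obtain
$$|m(u)|\ge1-hN^{71}e^{-qh/4}\ge\tfrac12>N^{70}\sigma,$$
a contradiction. $\square$

### 4.3 At Most One Child Has a Large Mean

Call a node $v$ with $h(v)\ge k/2$ *regular* if the following hold, where $\sigma=\sigma(v)\le e^{-qk/6}$:

1. $v$ is well spread;
2. $p_v\ge N^{-44}$ and $R(v)\le N^{11}$;
3. in every state, each internal node $w$ below $v$ with $p_w\le\sigma^{3/2}$ has $\mu_v(w)<\sigma^{1/8}$.

**Lemma 6.** *A node of height at least $k/2$ is regular with probability at least $1-N^{-43}$.*

*Proof.* For condition 1, let $z=4^{1/\varepsilon}$. Give each consistent path of $i$ segments the value $z^j$, where $j$ is its number of unclean segments. Along a fixed path, different segments depend on disjoint sets of random variables. The expected total value is therefore at most
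$$\Big(1+O(zq^{1/12})+z\big((1+q)^L-1\big)\Big)^i\le2^i .$$
Here the first two terms account for the all-zero segment, and the last accounts for the other consistent segments. By Markov's inequality, condition 1 fails with probability at most $\sum_{i\ge1}2^iz^{-\varepsilon i-\ln N}\le N^{-44}$.

Condition 2 fails with probability at most $(2/q+45)N^{-44}$, by (2) and Lemma 2.

For condition 3, consider the edges from $v$ to $w$ that disagree with $x$, and let $\bar\mu(w)$ be the product of their weights in the empty state. Then $\mu_v(w)\le\bar\mu(w)$ in every state, and $\bar\mu(w)$ is independent of $p_w$. The sum of $\mathbb E\,\bar\mu(w)^2$ over the nodes at distance $j$ is $(1+\mathbb EZ)^j\le\alpha^{-j/2}\le1/\sigma$. So condition 3 fails with probability at most
$$k\cdot\sigma^{-1}\cdot\sigma^{-1/4}\cdot2\sigma^{3/2}/q\le N^{-44}.\qquad\square$$

**Lemma 7.** *Let $v$ be regular. In every state of a run in $v$ in which $v$ is unqueried, $\min\{|m(v0)|,|m(v1)|\}\le N^{34}\sigma(v)$.*

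*Proof.* Write $\sigma=\sigma(v)$. In the empty state the claim follows from condition 2 and (1). Otherwise, divide the queries into maximal *phases*, each spent below a single child. Let $w_i$ be the first query of phase $i$, and let $P_i=s_v(w_i)$ at the start of that phase. We have $P_1\le N^{11}\sigma$, and we claim that $P_i\le2N^{11}\sigma$ for all $i$.

Phase $i$ does not touch the child containing $w_{i+1}$. So $w_{i+1}$ already has score $P_{i+1}$ when $w_i$ is chosen. If $P_i\le2N^{11}\sigma$, then (G1) gives $P_{i+1}\le\kappa P_i\le N^{12}\sigma$.

Any node $w$ of score at most $N^{12}\sigma$ has $|J_v(w)|\le2\sigma^{1/8}$. This follows from the definition of the score if $p_w>\sigma^{3/2}$, and from condition 3 otherwise. The other bound in (G1) now gives $P_{i+1}\le(1+4\kappa\sigma^{1/8})P_i$. There are at most $e^{qk/60}$ phases and $\sigma^{1/8}\le e^{-qk/48}$, so the claim follows by induction.

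At the start of every phase we therefore have $M(v)\le2\kappa N^{11}\sigma$. This has two consequences at those times.

- By (1), $|m(v1)-m(v0)|\le\Delta:=4\kappa N^{33}\sigma$.
- By Lemma 5, either $|m(v)|\le N^{13}\sigma$ or $|m(v)|>N^{70}\sigma$.

The first alternative holds initially. During a phase one child's mean is fixed, so $m(v)$ changes by at most $2\Delta$ from the start of one phase to the start of the next. Hence the first alternative always holds. Both children thus start each phase with means of absolute value at most $N^{13}\sigma+\Delta\le N^{34}\sigma$, and one of them keeps its mean throughout the phase. $\square$

## 5 Rare Features are Queried Late

### 5.1 The State in Which a Rare Feature is Queried

The next definition describes the $0$-subtree of a node of small frequency at the moment when that node is queried.

**Definition 5 (Release).** Let $0<\ell\le2\rho$. A node $u$ is *released at level $\ell$* in a given state if there is a number $c$ with $|c|\le N^4\sigma(u)$ such that $J_*=c-m(u)$ satisfies:

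- **(R1)** $M(u)\le\kappa\,\theta(\ell)\,|J_*|$;
- **(R2)** for no unqueried $w$ below $u$ does $(p_w,J_u(w))$ dominate $(\ell,J_*)$.

Release at one level implies release at every higher level up to $2\rho$. Call a node $v$ *tame* if $R(v1)\le N^4$.

**Lemma 8.** *Let $v$ be tame with $p_v\le\ell\le2\rho$, and let $v0$ be regular. In any run in $v$, no query is made below $v1$ while $v$ is unqueried. Moreover, just before $v$ is queried, $v0$ is released at level $\ell$.*

*Proof.* Write $\sigma=\sigma(v0)$. Suppose that the first query below $v1$ is made while $v$ is unqueried. Its score is at most $p_vN^4\sigma$, so just before it $M(v)\le\kappa p_vN^4\sigma$. By (1), $M(v0)\le\sigma/N$ and
$$|m(v0)|\le|m_0(v1)|+2\kappa\sqrt{p_v}\,N^4\sigma\le2N^4\sigma .$$
This contradicts Lemma 5.

So just before $v$ is queried, $J_v(v)=(1-p_v)(m_0(v1)-m(v0))$. Also $J_v(w)=(1-p_v)J_{v0}(w)$ for $w$ below $v0$. With $c=m_0(v1)$, conditions (G1) and (G2) give release at level $p_v$, and hence at level $\ell$. $\square$

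**Lemma 9.** *Suppose that $u$ is released at level $\ell$ in a state of a run in $u$. Let $v_0,\dots,v_j$, with $j\le D$, be an initial part of the spine consisting of regular nodes, and let $\mu_i=\mu_u(v_i)$. Then every unqueried $v_i$ with $i\le j$ satisfies*
$$|m(v_i1)|\le N^{34}\sigma(v_i),\qquad p_{v_i}<\ell+\frac{\rho}{2N},$$
*and*
$$J_u(v_i)-J_*=\mu_i\,m(v_i1)+\sum_{t<i,\ v_t\text{ unqueried}}\mu_t\,p_{v_t}\,m(v_t1)-c. \tag{5}$$

*Proof.* Let $A_i=\mu_im(v_i)$. If $v_i$ is queried then $A_{i+1}=A_i$, and otherwise $A_{i+1}=A_i-\mu_ip_{v_i}m(v_i1)$. Since $J_u(v_i)=\mu_im(v_i1)-A_i$, this gives (5).

We have $\theta(\ell)\le2N^{-6}$, so (R1) and Lemma 5 give $|A_0|>N^{70}\sigma(u)$. Hence $|c|\le N^{-66}|A_0|$ and $M(u)\le4\kappa N^{-6}|A_0|$.

Assume inductively that $|A_0|/2\le|A_i|\le2|A_0|$. Then $M(v_i)\le8\kappa N^{-6}|m(v_i)|$, so Lemma 5 gives $|m(v_i)|>N^{70}\sigma(v_i)$. If $v_i$ is unqueried, then $|m(v_i0)|\ge|m(v_i)|/2$ by (1). The small child in Lemma 7 must therefore be $v_i1$. This proves the first bound, and it also gives
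$$\mu_i|m(v_i1)|\le N^{-36}|A_i|\le2N^{-36}|A_0| .$$
Thus $|A_{i+1}-A_0|\le2(D+1)N^{-36}|A_0|$, which continues the induction.

The same estimates bound the right side of (5) by $N^{-9}|J_*|$ in absolute value. If $p_{v_i}\ge\ell+\rho/(2N)$, then $1-\ell/p_{v_i}\ge1/(5N)$. In that case $(p_{v_i},J_u(v_i))$ would dominate $(\ell,J_*)$, contrary to (R2). $\square$

### 5.2 The Cost of a Release Doubles

Set $\ell_r=\rho$ for all $r\ge0$ in the two-point model. Set $\ell_r=(2-r/N)\rho$ for $0\le r\le N-1$ in the smoothed model. Call $u$ *$r$-hard* if it is regular and every run in $u$ that ends with $u$ released at level $\ell_r$ has at least $2^r-1$ queries.

**Lemma 10.** *For each $r$ in the range above, a node of height at least $k/2+rD$ is $r$-hard with probability at least $1-N^{-8}$.*

*Proof.* We use induction on $r$. The case $r=0$ is Lemma 6. Let $r\ge1$, and let $u$ be the node.

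**The possible spines.** Call $v$ a *fork* if $x_v=1$ and $p_v\le\ell_{r-1}$. By (2), this has probability $\varphi\le8\rho^2/q$, so $D\varphi\le8N^2/q$. The *default edge* at $v$ is the $0$-edge if $v$ is a fork, and the edge selected by $x_v$ otherwise.

A *candidate* is a node at distance at most $D$ below $u$ whose path from $u$ uses default edges, except for at most two $1$-edges at forks. A *candidate fork* is a candidate at distance less than $D$ that is a fork.

The expected number of candidates at a given distance is at most $(1+D\varphi)^2$. So in expectation there are at most $N^{31}$ candidates and at most $N^7$ candidate forks. Whether $v$ is a candidate is independent of the subtree of $v$. Whether it is a candidate fork is independent of the subtrees of $v0$ and $v1$.

**Four likely events.** Consider the following events.

- **(E1)** Every candidate is regular.
- **(E2)** Every candidate fork is tame.
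- **(E3)** For any two candidate forks $v,v'$ with $v'$ below $v1$, at least one of $v0$ and $v'0$ is $(r-1)$-hard.
- **(E4)** Starting at $u$, or at the $1$-child of any candidate fork, the first $\lfloor D/4\rfloor$ nodes of the default path contain the following.
  - In the smoothed model: a fork of frequency at least $\ell_r+\rho/(2N)$.
  - In the two-point model: for each sign $\pm$, a fork $v$ with $\pm m_0(v1)\ge\sigma(v)/2$ whose $N$ immediate predecessors on this path have frequency $q$.

By Lemma 6, (E1) fails with probability at most $N^{31}N^{-43}$. By Lemma 2, (E2) fails with probability at most $45N^7N^{-16}$.

In (E3), each $v'$ has at most two partners $v$. The subtrees of $v0$ and $v'0$ are disjoint from each other and from the path to $v'$. By the induction hypothesis, (E3) fails with probability at most $2N^7N^{-16}$.

For (E4), note that the pairs $(p_v,x_v)$ along a default path are i.i.d. In the smoothed model, each node is a suitable fork with probability at least $\rho^2/N$. In the two-point model, divide the path into groups of $N+1$ nodes. For a given sign, each group independently ends in a suitable fork with probability at least $\rho^2/33$. This uses Lemma 2, sign symmetry, and the fact that the $1$-subtree of a fork is off the default path. Since $D\rho^2=N^2$, a given starting point fails with probability $e^{-\Omega(N)}$ in both models. So (E4) fails with probability at most $2N^7e^{-\Omega(N)}$.

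The four failure probabilities sum to less than $N^{-8}$. Assume that all four events hold, and consider a run that ends with $u$ released at level $\ell_r$.

**The spine takes three forks.** Follow the spine $v_0,v_1,\dots$ for as long as its nodes are candidates. By (E1), Lemma 9 applies. A non-fork with $x_v=0$ sends the spine along its default edge. A non-fork with $x_v=1$ has frequency greater than $\ell_{r-1}$, and hence at least $\ell_r+\rho/(2N)$ in both models. It is therefore queried, and it also sends the spine along its default edge. So the spine leaves a default edge only at a queried fork.

Suppose that this happens at most twice in the first $D$ steps. Then $v_0,\dots,v_D$ are all candidates. Among them is a default stretch of at least $D/4$ edges that starts at $u$ or at the $1$-child of a candidate fork. Every fork whose outgoing edge lies on this stretch is unqueried, because the fork has value $1$ and the spine takes its $0$-edge.

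In the smoothed model, the fork supplied by (E4) contradicts Lemma 9.

In the two-point model, let $v_i$ be the fork from (E4) whose sign is that of $J_*$. By Lemma 8, $m(v_i1)=m_0(v_i1)$. So the first term of (5) has the sign of $J_*$ and absolute value at least $\mu_i\sigma(v_i)/2$.

By Lemma 9, every unqueried spine node above $v_i$ has frequency $\rho$. It follows that $\mu_t\sigma(v_t)$ grows by a factor of at least $(1-\rho)e^{q/3}\ge e^{q/4}$ per step, and that the $N$ predecessors of $v_i$ are queried. The remaining terms of (5), including $c$, thus have total absolute value at most
$$2N^{34}\sum_{t\le i-N}\mu_t\sigma(v_t)\le\frac{2N^{34}e^{-qN/4}}{1-e^{-q/4}}\,\mu_i\sigma(v_i)<\frac{\mu_i\sigma(v_i)}2 .$$
So $J_u(v_i)$ has the sign of $J_*$ and is strictly larger in absolute value. Then $(\rho,J_u(v_i))$ dominates $(\rho,J_*)$, contrary to (R2).

**Counting queries.** The run has therefore queried three candidate forks, each below the $1$-child of the previous one. Their $0$-subtrees are disjoint, and by (E3) at least two of them are $(r-1)$-hard. By (E2) and Lemma 8, each of these two was released at level $\ell_{r-1}$ just before its fork was queried. The run has at least $2(2^{r-1}-1)+3\ge2^r-1$ queries. $\square$

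## 6 Proof of Theorems 3 and 4

Set $r=\lfloor k/(4D)\rfloor$ in the two-point model and $r=N-1$ in the smoothed model. In both cases $rD\le k/4$. Put
$$b=\lfloor k/D\rfloor,\qquad T=b\,2^r .$$
Since $r\le b$ and $b\ge k^{2/15}/2$, we have $(k+1)T\le4^b\le e^{qk/60}$. In particular, $T$ is within the length allowed for runs.

Let $w_0,\dots,w_k$ be the path that $x$ follows in the target, and let $k'=\lfloor k/5\rfloor$. For $j<k'$, call $w_j$ a *barrier* if $x_{w_j}=1$, $p_{w_j}\le\ell_r$, $w_j$ is tame, and $w_j0$ is $r$-hard.

**Lemma 11.** *With probability at least $1-e^{-b}$, there are at least $2b$ barriers.*

*Proof.* Reveal the path from the bottom up. Step $j$ reveals $p_{w_j}$, $x_{w_j}$, and the subtree of the child of $w_j$ that is off the path. These data are independent for different $j$.

We first show that $R(w_{j+1})\le N^4$ for many $j$. The definitions give $R(v)\le e^{2q}\big(R(v0)+\sqrt q\,R(v1)\big)$. Raise this to the power $\frac1{10}$ and use subadditivity. The coefficient of $R(w_{j+1})^{1/10}$ has expectation
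$$e^{q/5}\big(1-(1-q^{1/20})\,\mathbb Ep\big)\le1-q/5 .$$
Let $V_j=1+R(w_j)^{1/10}$. Applying Lemma 2 to the child off the path, we obtain
$$\mathbb E[V_j\mid\text{earlier steps}]\le(1-q/5)V_{j+1}+3 .$$
The right side is always at most $4V_{j+1}$, and it is at most $e^{-q/10}V_{j+1}$ when $R(w_{j+1})>N^4$.

Let $X$ be the number of $j<k'$ with $R(w_{j+1})\le N^4$. Iterating the last bound and using $V_0\ge1$ gives
$$\mathbb E\big[4^{-X}e^{q(k'-X)/10}\big]\le\mathbb EV_{k'}\le3 .$$
By Markov's inequality, $X\ge qk/200$ except with probability $e^{-\Omega(qk)}$.

In both models, $\Pr[x_v=1,\ p_v\le\ell_r]\ge N^{-25}$. By Lemma 10, each index counted by $X$ gives a barrier with conditional probability at least $N^{-25}/2$. Since $b\le kN^{-26}$, a Chernoff bound over the first $\lceil qk/200\rceil$ such indices completes the proof. $\square$

*Proof of Theorems 3 and 4.*

**The true leaf keeps a small weight.** By Lemma 8, querying a barrier $w_j$ takes $2^r$ queries: one for $w_j$, and $2^r-1$ below $w_j0$. These sets of queries are disjoint for different barriers. So if there are $2b$ barriers, every run of length at most $T$ leaves at least $b$ of them unqueried. The leaf $w_k$ then has weight at most $\tau=(2\rho)^b$ relative to the root.

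Apply Markov's inequality to Lemma 11. With probability at least $1-e^{-b/2}$ over the frequencies and labels, a random input has fewer than $2b$ barriers with probability at most $e^{-b/2}$.

**Leaves of small weight cancel.** Fix the frequencies and an assignment to at most $T$ nodes. This determines the leaf weights, independently of the labels. By Hoeffding's inequality, the leaves of weight at most $\tau$ contribute at most $e^{-b}$ in absolute value to the mean at the root, except with probability $2\exp(-e^{-2b}/(2\tau))$.

There are at most $2^{(k+1)T}\le2^{4^b}$ such assignments, and $e^{-2b}/\tau=(N^{12}/(2e^2))^b$. So with probability at least $1-e^{-b}$, the bound holds for all assignments at once.

**The error is close to one half.** Fix frequencies and labels with both of these properties, and take any greedy tree of depth at most $T$. Follow a random input down this tree. Stop at a leaf, or at the first node where the conditional mean of the label exceeds $\frac12$ in absolute value. Let $m^*$ be the conditional mean at the stopping node.

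The queries made so far give a run of length at most $T$. At the stopping node, the total weight of the target's leaves of weight greater than $\tau$ is the conditional probability that $w_k$ is one of them. Therefore
$$\mathbb E|m^*|\le e^{-b}+\Pr[w_k\text{ has weight greater than }\tau]\le2e^{-b/2}.$$
By Markov's inequality, we stop before a leaf with probability at most $4e^{-b/2}$. Hence the conditional mean at the leaf of the greedy tree has expected absolute value at most $6e^{-b/2}$. Under any labeling of its leaves, the greedy tree has error at least
$$\tfrac12-3e^{-b/2}.$$
This conclusion fails with probability at most $(4/5)^k+2e^{-b/2}$ over the instance.

**The smoothed model.** Here $T=b\,2^{N-1}\ge k\,2^{N/2}$ and $b\ge k^{2/15}/2$. This proves Theorem 4.

**The two-point model.** Fix $q$ and $N$, and set $\delta=N^{-12}$. Then $b=\Omega(k)$ and $T=2^{\Omega(k)}$, which gives the depth bound.

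For the size bound, each node at depth $T$ is reached with probability at most $(1-\delta)^T$. If a greedy tree has at most $e^{\delta T/2}$ leaves, truncating it at depth $T$ changes its error by at most $e^{-\delta T/2}$, and the truncated tree is still greedy. Taking $\gamma$ small enough proves Theorem 3. $\square$

## 7 Conclusion

With sparse features, hard instances for the greedy heuristics can be typical. The gain of a feature is discounted by its frequency, so a rare feature near the top of the target is queried only after a long search through a subtree that does not matter. In a random tree, such searches are nested inside one another.

Two cases of $(\diamondsuit)$ remain open. The first is that of dense features, such as the uniform distribution or frequencies uniform in $[0,1]$. There both children of a node receive substantial weight, and our proof of the gap lemma does not apply. The second is the smoothed model with both the balance $\delta$ and the perturbation radius held constant. Depth $C\cdot k$ may suffice for almost all trees in that case, but Theorem 4 shows that $C$ would have to be at least $\exp(\delta^{-\Omega(1)})$.
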